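# A short proof of the relationship between hybrid, functional, and vector principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) of hybrid functional and vector data rests on a theorem of Jang. It recovers the hybrid principal components of the truncated data from the covariance matrix of the separate functional and vector scores. We prove this theorem in a few lines, assuming only a finite second moment and allowing repeated and zero eigenvalues. The proof rotates the score vector and solves no integral equation. The same argument shows that, when scores are computed as inner products, the associated estimator is an ordinary PCA of projected data. This leads to short proofs of consistency and of the convergence rates, and it removes the explicit powers of the truncation lag from the rates. The rates require the original regularity conditions and a compatibility condition, which holds for sample covariances or under finite fourth moments. For components and scores they also require a separated eigenvalue. Two examples show that neither addition can simply be dropped.

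**KEYWORDS**

dimension reduction, functional data analysis, hybrid data, orthogonal projection, principal component analysis

## 1 | INTRODUCTION

Many studies record both curves and scalar measurements on each subject. Functional principal component analysis (FPCA) reduces the curves to a few scores, and classical principal component analysis (PCA) does the same for the scalars. Ramsay and Silverman[1] give a general account of FPCA. Yao et al[2] treat sparse observations, and Chiou et al[3] and Happ and Greven[4] treat several curves per subject.

Separate analyses miss the covariation between the two kinds of data. Jang[5] therefore developed a PCA of hybrid functional and vector data (HFV-PCA). The central result, Theorem 4 of that article, expresses the hybrid principal components (PCs) of the truncated data through the eigenvectors of the covariance matrix of the functional and vector scores. The estimator and its asymptotic theory are both built on this relationship. Our purpose is to give it a simpler proof.

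The established approach uses integral equations with separable kernels.[6] One inserts the truncated expansions into the covariance kernels and reduces the coupled eigen-equations to a linear system. One then recovers the eigenfunctions from its solutions, checks their orthonormality, and computes the scores. Happ and Greven[4] take this route for multivariate functional data, and Jang[5] describes the hybrid proof as an extension of theirs. (We rely on that description, as the online appendix of the latter article was not available to us.) Another line of work obtains sample PCs from the Gram matrix[7] or from the singular value decomposition of a data operator.[8] It concerns the sample covariance operator rather than the population relationship.

Our proof starts from the data. We expand the score vector in an eigenbasis of its covariance matrix and carry the expansion to the hybrid space. The resulting sum has orthonormal directions and uncorrelated coefficients, so it is already the PC decomposition. Eigenvalues, multiplicities, components, and scores all come from this one identity. No kernel or operator eigen-equation is needed, and the only theorem used is the diagonalization of a real symmetric matrix.

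The underlying principle, that PCA is unchanged by a linear map preserving inner products, is standard, and we claim no novelty for it. Its closest earlier use is the augmented-vector method of Ramsay and Silverman[1] (chapter 10), whose agreement with sample hybrid PCA is noted by Mahmoudiandehkordi et al.[8] Czolková et al[9] use the same principle to compare two forms of FPCA for densities. Our contribution is to let it replace the integral equations, and to carry it through to the asymptotic theory. There the earlier analyses[4,5] compare estimated and true score matrices, which requires control of every marginal eigenfunction. We need only compare two projections.

Section 2 states the results, the main one being Theorem 1. Section 3 gives two examples concerning the conditions for the rates, and Section 4 concludes. All proofs are in the Appendix, beginning with that of Theorem 1. None uses a result of Jang[5] or of Happ and Greven.[4]

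## 2 | METHODS

### 2.1 | Review of PCA, FPCA, and HFV-PCA

Let $\mathcal F=L^2(\mathcal T_1)\times\dots\times L^2(\mathcal T_K)$, where the $\mathcal T_k\subset\mathbb R$ are compact. Let $\mathcal H=\mathcal F\times\mathbb R^p$ have the inner product
$$\langle (f_1,\mathbf v_1),(f_2,\mathbf v_2)\rangle=\langle f_1,f_2\rangle_{\mathcal F}+\mathbf v_1^T\mathbf v_2 .$$
A weight $\omega>0$ on the second term is handled by multiplying the vector data by $\omega^{1/2}$. We write $(a\otimes b)h=\langle a,h\rangle b$. For operators and matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm.

Throughout, $\mathbf Z=(Y,\mathbf X)$ is a random element of $\mathcal H$ with mean zero and $\mathrm E\|\mathbf Z\|^2<\infty$. Its covariance operator is $\mathcal K=\mathrm E(\mathbf Z\otimes\mathbf Z)$. Because $\|\mathbf Z\otimes\mathbf Z\|_{HS}=\|\mathbf Z\|^2$, this expectation exists among the Hilbert-Schmidt operators, so $\mathcal K$ is compact. It is also self-adjoint and positive, with trace $\mathrm E\|\mathbf Z\|^2$. The same reasoning applies to $C_y=\mathrm E(Y\otimes Y)$ and $C_x=\mathrm E(\mathbf X\mathbf X^T)$.

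Denote the eigenvalues and orthonormal eigenvectors of $\mathcal K$, $C_y$, and $C_x$ by $(\lambda_m,\boldsymbol\xi_m)$, $(\tau_h,\phi_h)$, and $(\kappa_j,\mathbf w_j)$. Eigenvalues are listed in nonincreasing order with multiplicity, and finite lists are continued by zeros. The hybrid, functional, and vector scores are $\rho_m=\langle\mathbf Z,\boldsymbol\xi_m\rangle$, $\eta_h=\langle Y,\phi_h\rangle$, and $\gamma_j=\mathbf X^T\mathbf w_j$.

### 2.2 | Stochastic process representation

For completeness, we include the hybrid Mercer and Karhunen-Loève theorems (Theorems 2 and 3 of Jang[5]). Nothing later depends on them. Let $D$ be the disjoint union of $\mathcal T_1,\dots,\mathcal T_K$ and $p$ isolated points, with Lebesgue measure on each $\mathcal T_k$ and unit mass at each added point. Then $\mathcal H=L^2(D)$, and $\mathbf Z$ is a scalar process $Z(t)$, $t\in D$.

**Proposition 1.** *Suppose that the process is jointly measurable and mean-square continuous. Suppose also that every nonempty open subset of $D$ has positive measure, as when the $\mathcal T_k$ are nondegenerate intervals. Then the eigenfunctions with $\lambda_m>0$ have continuous versions and, with sums restricted to these,*
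$$\lim_{M\to\infty}\sup_{t\in D}\mathrm E\Big\{Z(t)-\sum_{m\le M}\rho_m\xi_m(t)\Big\}^2=0,\qquad \mathrm E\{Z(s)Z(t)\}=\sum_m\lambda_m\xi_m(s)\xi_m(t).$$
*The last series converges absolutely and uniformly.*

The continuity that Jang[5] assumes of the covariance kernels implies mean-square continuity. Adding the first assertion over the $K+p$ coordinates gives its vector-valued form.

### 2.3 | Relationship between the hybrid and marginal PC decompositions

Fix truncation lags $L$ and $J\le p$, and let $N=L+J$. Define
$$\tilde{\mathbf Z}=\Big(\sum_{h=1}^L\eta_h\phi_h,\ \sum_{j=1}^J\gamma_j\mathbf w_j\Big),\qquad \tilde{\mathcal K}=\mathrm E(\tilde{\mathbf Z}\otimes\tilde{\mathbf Z}).$$
The score vector $\boldsymbol\chi=[\eta_1,\dots,\eta_L,\gamma_1,\dots,\gamma_J]^T$ has mean zero. Its covariance matrix
$$V=\mathrm E(\boldsymbol\chi\boldsymbol\chi^T)=\begin{bmatrix}V_y&V_{yx}\\ V_{xy}&V_x\end{bmatrix}$$
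is symmetric and positive semi-definite. The following result contains Theorem 4 of Jang.[5]

**Theorem 1.** *Let $\mathbf e_1,\dots,\mathbf e_N$ be any orthonormal eigenbasis of $V$, with eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_N\ge0$. Write $\mathbf e_m=[c_{m1},\dots,c_{mL},d_{m1},\dots,d_{mJ}]^T$, and set*
$$\tilde{\boldsymbol\xi}_m=\Big(\sum_{h=1}^Lc_{mh}\phi_h,\ \sum_{j=1}^Jd_{mj}\mathbf w_j\Big),\qquad \tilde\rho_m=\sum_{h=1}^L\eta_hc_{mh}+\sum_{j=1}^J\gamma_jd_{mj}.\tag{1}$$
*Then the $\tilde{\boldsymbol\xi}_m$ are orthonormal, $\tilde\rho_m=\langle\tilde{\mathbf Z},\tilde{\boldsymbol\xi}_m\rangle$, $\mathrm E(\tilde\rho_m\tilde\rho_l)=\tilde\lambda_m\delta_{ml}$, and*
$$\tilde{\mathbf Z}=\sum_{m=1}^N\tilde\rho_m\tilde{\boldsymbol\xi}_m,\qquad \tilde{\mathcal K}=\sum_{m=1}^N\tilde\lambda_m\,\tilde{\boldsymbol\xi}_m\otimes\tilde{\boldsymbol\xi}_m.\tag{2}$$
*In particular, for every $m\le N$, the $m$th eigenvalue of $\tilde{\mathcal K}$ is $\tilde\lambda_m$, with eigenfunction $\tilde{\boldsymbol\xi}_m$ and score $\tilde\rho_m$. All remaining eigenvalues are zero.*

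Let $P$ be the orthogonal projection onto the span of the $(\phi_h,\mathbf 0)$, $h\le L$, and the $(0,\mathbf w_j)$, $j\le J$. Since $\tilde{\mathbf Z}=P\mathbf Z$ and $P\tilde{\boldsymbol\xi}_m=\tilde{\boldsymbol\xi}_m$, we also have
$$\tilde{\mathcal K}=P\mathcal KP,\qquad \tilde\rho_m=\langle\mathbf Z,\tilde{\boldsymbol\xi}_m\rangle.\tag{3}$$

### 2.4 | Estimation

Let $\mathbf Z_i=(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be independent copies of $\mathbf Z$. Let $\hat C_y$ and $\hat C_x$ be compact, self-adjoint, positive estimators of $C_y$ and $C_x$, with eigenpairs $(\hat\tau_h,\hat\phi_h)$ and $(\hat\kappa_j,\hat{\mathbf w}_j)$. An estimator with negative eigenvalues may be replaced by its positive part, which keeps its leading eigenvectors and at most doubles its error.

As in conditions R8 and R9 of Jang,[5] we assume from now on that the estimated scores are the inner products $\hat\eta_{ih}=\langle Y_i,\hat\phi_h\rangle$ and $\hat\gamma_{ij}=\mathbf X_i^T\hat{\mathbf w}_j$. The HFV-PCA estimator collects them in $\hat{\boldsymbol\chi}_i\in\mathbb R^N$ and diagonalizes $\hat V=(n-1)^{-1}\sum_i\hat{\boldsymbol\chi}_i\hat{\boldsymbol\chi}_i^T$. The eigenvalues are the $\hat\lambda_m$, and (1) with estimated quantities defines $\hat{\boldsymbol\xi}_m$ and $\hat\rho_{im}$.

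Define $\hat P$ in the same way as $P$, using the $\hat\phi_h$ and $\hat{\mathbf w}_j$. Put $\hat{\mathbf Z}_i=\hat P\mathbf Z_i$ and $S=(n-1)^{-1}\sum_i\mathbf Z_i\otimes\mathbf Z_i$. The proof of Theorem 1 uses only the orthonormality of the marginal PCs and the linearity of $\mathrm E$. It therefore applies with $(n-1)^{-1}\sum_i$ in place of $\mathrm E$, and gives
$$\hat{\mathcal K}:=\hat PS\hat P=\sum_{m=1}^N\hat\lambda_m\,\hat{\boldsymbol\xi}_m\otimes\hat{\boldsymbol\xi}_m,\qquad \hat\rho_{im}=\langle\mathbf Z_i,\hat{\boldsymbol\xi}_m\rangle.\tag{4}$$
Thus the marginal analyses affect the estimator only through $\hat P$.

### 2.5 | Asymptotic results

By (3) and (4), the asymptotic theory is a comparison of $\mathcal K$, $P\mathcal KP$, and $\hat PS\hat P$. We begin with the approximation error, which is the subject of Theorem 5 of Jang.[5]

**Theorem 2.** *For all $L$ and $J$,*
$$\sup_m|\lambda_m-\tilde\lambda_m|\le\|\mathcal K-\tilde{\mathcal K}\|\le2\{\lambda_1(\tau_{L+1}+\kappa_{J+1})\}^{1/2}.$$
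*As $L\to\infty$ and $J\to p$, this bound and $\mathrm E\|\mathbf Z-\tilde{\mathbf Z}\|^2$ tend to zero. If $\lambda_m$ is simple and $\langle\boldsymbol\xi_m,\tilde{\boldsymbol\xi}_m\rangle\ge0$, then $\|\boldsymbol\xi_m-\tilde{\boldsymbol\xi}_m\|$ and $\mathrm E(\rho_m-\tilde\rho_m)^2$ also tend to zero.*

For the estimation error, the lags are nonrandom and may depend on $n$. We use the following conditions, in which
$$s_n=\max(\Delta_L^yc_n^y,\ \Delta_J^xc_n^x),\qquad r_n=\max(n^{-1/2},s_n).$$

- **C1.** $\tau_L-\tau_{L+1}\ge1/\Delta_L^y>0$ and $\kappa_J-\kappa_{J+1}\ge1/\Delta_J^x>0$.
- **C2.** $\|\hat C_y-C_y\|=O_p(c_n^y)$ and $\|\hat C_x-C_x\|=O_p(c_n^x)$, where $c_n^y,c_n^x\to0$.
- **C3.** $\mathrm E(\|Y\|^2\|\mathbf X\|^2)<\infty$.
- **C4.** The diagonal blocks of $\hat V$ satisfy $\|\hat V_y-\mathrm{diag}(\hat\tau_1,\dots,\hat\tau_L)\|=O_p(r_n)$ and $\|\hat V_x-\mathrm{diag}(\hat\kappa_1,\dots,\hat\kappa_J)\|=O_p(r_n)$.

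C1 follows from Jang's R1 and R2, with the same $\Delta_L^y$ and $\Delta_J^x$, but involves only the last gap in each part. C2 and C3 are Jang's R3 to R5. C4 is not listed there. It holds automatically for a part whose covariance estimator is the sample covariance. Under C1 and C2, it also holds for any estimator if that part has a finite fourth moment (see Appendix A.4).

**Theorem 3.** *Assume C1 to C4, and choose signs so that $\langle\hat{\boldsymbol\xi}_m,\tilde{\boldsymbol\xi}_m\rangle\ge0$. Let $g_m=\min\{1,\min_{k\le N,\,k\ne m}|\tilde\lambda_k-\tilde\lambda_m|\}$. Then, for each $i$,*
$$\begin{aligned}
\max_{m\le N}|\hat\lambda_m-\tilde\lambda_m|&=O_p(r_n),&\qquad \max_{m\le N}g_m\|\hat{\boldsymbol\xi}_m-\tilde{\boldsymbol\xi}_m\|&=O_p(r_n),\\
\max_{m\le N}g_m|\hat\rho_{im}-\tilde\rho_{im}|&=O_p(r_n),&\qquad \|\hat{\mathbf Z}_i-\tilde{\mathbf Z}_i\|&=O_p(s_n).
\end{aligned}$$

For fixed $m$, the gap $g_m$ stays away from zero if the lags are fixed and $\tilde\lambda_m$ is a simple eigenvalue of $V$. By Theorem 2, it also does so if $L\to\infty$, $J\to p$, and $\lambda_m$ is simple. In these cases the four rates are $r_n$, $r_n$, $r_n$, and $s_n$. The corresponding rates in Theorem 6 of Jang[5] are $Lr_n$, $L^{3/2}r_n$, $L^{3/2}r_n$, and $\max(L\Delta_L^yc_n^y,\Delta_J^xc_n^x)$.

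Consistency alone needs neither the marginal gaps nor a bound on the growth of $L$.

**Theorem 4.** *Assume C2, and let $L\to\infty$ and $J\to p$ as $n\to\infty$. Then $\sup_m|\hat\lambda_m-\lambda_m|\to0$ in probability. If $\lambda_m$ is simple and $\langle\hat{\boldsymbol\xi}_m,\boldsymbol\xi_m\rangle\ge0$, then $\|\hat{\boldsymbol\xi}_m-\boldsymbol\xi_m\|$ and $|\hat\rho_{im}-\rho_{im}|$ also tend to zero in probability.*

## 3 | EXAMPLES

Theorem 3 involves the gaps $g_m$ and condition C4, which do not appear in Theorem 6 of Jang.[5] We show that the latter statement, read literally, needs some such qualifications. In both examples $K=p=L=J=1$ and $Y=\eta\phi$ for a fixed unit function $\phi$. Jang's conditions R1 to R9 hold with $c_n^y=c_n^x=n^{-1/2}$, $\hat\phi_1=\phi_1=\phi$, and $\hat w_1=w_1=1$.

### 3.1 | A repeated hybrid eigenvalue

Let $\eta$ and $X$ be independent standard normal variables, and use sample covariances. Then $V=I_2$. For $n\ge2$, the matrix $\hat V$ has distinct eigenvalues almost surely, and its law is invariant under rotations. Its leading eigendirection is therefore uniformly distributed for every $n$. Whatever signs are chosen, $\hat{\boldsymbol\xi}_1$ does not converge in probability to any fixed $\tilde{\boldsymbol\xi}_1$.

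### 3.2 | Heavy-tailed scores

Let $\eta$ be symmetric with $\Pr(\eta^2>t)=t^{-3/2}$ for $t\ge1$, and let $X$ be an independent random sign. Take $\hat C_y=C_y$ and $\hat C_x=C_x$. Then $V=\mathrm{diag}(3,1)$. Since $\hat V_{11}\ge\hat V_{22}$,
$$0\le\hat\lambda_1-\hat V_{11}\le|\hat V_{12}|=O_p(n^{-1/2}).$$
The stable central limit theorem (section XVII.5 of Feller[10]) states that, for this Pareto law, $n^{-2/3}\sum_i(\eta_i^2-3)$ has a nondegenerate limit distribution. So does $n^{1/3}(\hat\lambda_1-3)$, and the rate $n^{-1/2}$ fails.

## 4 | CONCLUSION

The relationship between the hybrid and marginal PC decompositions is an orthonormal change of coordinates in a finite-dimensional space. Applied to the sample, the same observation identifies HFV-PCA as the PCA of projected data, and the asymptotic results then follow from one classical perturbation lemma. Theorem 1 needs only a second moment. The results on estimation, like the original ones, assume that scores are inner products. They do not cover scores predicted by conditional expectation from sparse observations.[2]

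## APPENDIX: PROOFS

### A.1 | Proof of Theorem 1

The $N$ objects $(\phi_h,\mathbf 0)$ and $(0,\mathbf w_j)$ are orthonormal in $\mathcal H$. Hence the linear map $U:\mathbb R^N\to\mathcal H$ that sends the standard basis to them preserves inner products. By definition,
$$\tilde{\mathbf Z}=U\boldsymbol\chi,\qquad \tilde{\boldsymbol\xi}_m=U\mathbf e_m,\qquad \tilde\rho_m=\boldsymbol\chi^T\mathbf e_m .$$
So the $\tilde{\boldsymbol\xi}_m$ are orthonormal, and $\tilde\rho_m=\langle\tilde{\mathbf Z},\tilde{\boldsymbol\xi}_m\rangle$. Applying $U$ to $\boldsymbol\chi=\sum_m\tilde\rho_m\mathbf e_m$ gives $\tilde{\mathbf Z}=\sum_m\tilde\rho_m\tilde{\boldsymbol\xi}_m$. Since $\mathrm E(\tilde\rho_m\tilde\rho_l)=\mathbf e_m^TV\mathbf e_l=\tilde\lambda_m\delta_{ml}$,
$$\tilde{\mathcal K}=\sum_{m,l}\mathrm E(\tilde\rho_m\tilde\rho_l)\,\tilde{\boldsymbol\xi}_m\otimes\tilde{\boldsymbol\xi}_l=\sum_m\tilde\lambda_m\,\tilde{\boldsymbol\xi}_m\otimes\tilde{\boldsymbol\xi}_m .$$
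This operator multiplies each $\tilde{\boldsymbol\xi}_m$ by $\tilde\lambda_m$ and vanishes on their orthogonal complement. ∎

### A.2 | A perturbation lemma

The asymptotic results use three classical inequalities. Part (i) is Weyl's inequality, and part (ii) is the argument of lemma 4.3 in Bosq.[11] Part (iii) is a version of the theorem of Davis and Kahan,[12] with the gap taken from one operator only, as in Yu et al.[13] We include proofs. For the spectral theorem and the min-max formula, see Hsing and Eubank.[14]

**Lemma 1.** *Let $A$ and $B$ be compact, self-adjoint, positive operators with ordered eigenvalues $a_m,b_m$ and orthonormal eigenvectors $u_m,v_m$. Put $\epsilon=\|A-B\|$.*

*(i) $|a_m-b_m|\le\epsilon$ for all $m$.*

*(ii) If $\langle u_m,v_m\rangle\ge0$ and $|a_k-a_m|\ge g\ge0$ for all $k\ne m$, then $g\|u_m-v_m\|\le2\sqrt2\,\epsilon$.*

*(iii) The projections $P_A$ and $P_B$ onto the first $l$ eigenvectors satisfy $(a_l-a_{l+1})\|P_A-P_B\|\le4\epsilon$.*

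*Proof.* (i) The min-max formula reads $a_m=\min_{\dim G=m-1}\sup_{h\perp G,\|h\|=1}\langle Ah,h\rangle$. Replacing $A$ by $B$ changes each $\langle Ah,h\rangle$ by at most $\epsilon$.

(ii) Let $c=\langle u_m,v_m\rangle\in[0,1]$. By (i) and the spectral theorem for $A$,
$$2\epsilon\ge\|(A-B)v_m\|+|b_m-a_m|\ge\|Av_m-a_mv_m\|\ge g(1-c^2)^{1/2}.$$
Finally, $1-c^2\ge1-c=\|u_m-v_m\|^2/2$.

(iii) Let $T=(I-P_B)P_A$, so that $TA-BT=(I-P_B)(A-B)P_A$. On the range of $P_A$ the eigenvalues of $A$ are at least $a_l$, so $\|TA\|\ge a_l\|T\|$. On the range of $I-P_B$ those of $B$ are at most $b_{l+1}$, so $\|BT\|\le b_{l+1}\|T\|$. Hence $(a_l-b_{l+1})\|T\|\le\epsilon$. By symmetry, $T'=(I-P_A)P_B$ satisfies $(b_l-a_{l+1})\|T'\|\le\epsilon$. Using (i) and $\|T\|,\|T'\|\le1$, we obtain
$$(a_l-a_{l+1})\max(\|T\|,\|T'\|)\le2\epsilon .$$
The claim follows because $P_A-P_B=T-(T')^*$. ∎

### A.3 | Proofs of Theorems 2 and 4

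Let $Q$ be an orthogonal projection on $\mathcal H$. Suppose that $\alpha,\beta\ge0$ satisfy $\langle C_yf,f\rangle\le\alpha\|f\|^2$ and $\mathbf v^TC_x\mathbf v\le\beta\|\mathbf v\|^2$ for every $\mathbf h=(f,\mathbf v)$ with $Q\mathbf h=0$. For such $\mathbf h$, the Minkowski and Cauchy-Schwarz inequalities give
$$\|\mathcal K\mathbf h\|^2\le\lambda_1\langle\mathcal K\mathbf h,\mathbf h\rangle=\lambda_1\mathrm E(\langle Y,f\rangle+\mathbf X^T\mathbf v)^2\le\lambda_1(\alpha+\beta)\|\mathbf h\|^2 .$$
Now $\mathcal K-Q\mathcal KQ=\mathcal K(I-Q)+(I-Q)\mathcal KQ$, and each term has norm at most $\|\mathcal K(I-Q)\|$. Therefore
$$\|\mathcal K-Q\mathcal KQ\|\le2\{\lambda_1(\alpha+\beta)\}^{1/2}.\tag{5}$$

*Theorem 2.* Take $Q=P$, $\alpha=\tau_{L+1}$, and $\beta=\kappa_{J+1}$ in (5). Lemma 1(i) and (ii) give the assertions about eigenvalues and eigenfunctions. The other two follow from
$$\mathrm E\|\mathbf Z-\tilde{\mathbf Z}\|^2=\sum_{h>L}\tau_h+\sum_{j>J}\kappa_j,\qquad |\rho_m-\tilde\rho_m|\le\|\mathbf Z\|\,\|\boldsymbol\xi_m-\tilde{\boldsymbol\xi}_m\|,$$
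where the inequality uses (3). ∎

*Theorem 4.* Let $\epsilon_y=\|\hat C_y-C_y\|$ and $\epsilon_x=\|\hat C_x-C_x\|$. If $f$ is orthogonal to $\hat\phi_1,\dots,\hat\phi_L$, then Lemma 1(i) gives
$$\langle C_yf,f\rangle\le(\hat\tau_{L+1}+\epsilon_y)\|f\|^2\le(\tau_{L+1}+2\epsilon_y)\|f\|^2 .$$
The vector part is treated in the same way. By (4), and (5) with $Q=\hat P$,
$$\|\hat{\mathcal K}-\mathcal K\|\le\|S-\mathcal K\|+2\{\lambda_1(\tau_{L+1}+\kappa_{J+1}+2\epsilon_y+2\epsilon_x)\}^{1/2}.$$
Averages of independent, identically distributed, integrable elements of a separable Hilbert space converge almost surely to their mean.[11] Hence $\|S-\mathcal K\|_{HS}\to0$, and the right side tends to zero in probability. Now apply Lemma 1(i) and (ii), together with $\hat\rho_{im}-\rho_{im}=\langle\mathbf Z_i,\hat{\boldsymbol\xi}_m-\boldsymbol\xi_m\rangle$. ∎

### A.4 | Proof of Theorem 3

Lemma 1(iii), applied to each part, gives $\|\hat P-P\|=O_p(s_n)$. This proves the last assertion, because $\hat{\mathbf Z}_i-\tilde{\mathbf Z}_i=(\hat P-P)\mathbf Z_i$. Next, by (3) and (4),
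$$\hat{\mathcal K}-\tilde{\mathcal K}=\hat P(S-\mathcal K)\hat P+(\hat P-P)\mathcal K\hat P+P\mathcal K(\hat P-P).$$
The last two terms are $O_p(s_n)$. We split the first into four blocks according to $\mathcal H=\mathcal F\times\mathbb R^p$.

Write $S_y$ and $\hat P_y$ for the functional blocks of $S$ and $\hat P$. In the basis $\hat\phi_1,\dots,\hat\phi_L$, the operator $\hat P_y(S_y-\hat C_y)\hat P_y$ has matrix $\hat V_y-\mathrm{diag}(\hat\tau_1,\dots,\hat\tau_L)$. Also, $c_n^y\le\tau_1s_n$ by C1. So C2 and C4 give $\|\hat P_y(S_y-C_y)\hat P_y\|=O_p(r_n)$, and likewise for the vector block.

For the two off-diagonal blocks, independence gives
$$\mathrm E\Big\|n^{-1}\sum_iY_i\otimes\mathbf X_i-\mathrm E(Y\otimes\mathbf X)\Big\|_{HS}^2\le n^{-1}\mathrm E(\|Y\|^2\|\mathbf X\|^2).\tag{6}$$
Changing the divisor to $n-1$ adds $O_p(n^{-1})$, so these blocks are $O_p(n^{-1/2})$ by C3. Thus $\|\hat{\mathcal K}-\tilde{\mathcal K}\|=O_p(r_n)$, and Lemma 1(i) gives the eigenvalue bound.

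For the components, apply Lemma 1(ii) to
$$\tilde{\mathcal K}+P=\sum_{m\le N}(\tilde\lambda_m+1)\,\tilde{\boldsymbol\xi}_m\otimes\tilde{\boldsymbol\xi}_m\quad\text{and}\quad\hat{\mathcal K}+\hat P=\sum_{m\le N}(\hat\lambda_m+1)\,\hat{\boldsymbol\xi}_m\otimes\hat{\boldsymbol\xi}_m .$$
The shift separates the first $N$ eigenvalues from zero, even when $V$ is singular. For all $m\le N$ simultaneously,
$$g_m\|\hat{\boldsymbol\xi}_m-\tilde{\boldsymbol\xi}_m\|\le2\sqrt2\,(\|\hat{\mathcal K}-\tilde{\mathcal K}\|+\|\hat P-P\|)=O_p(r_n).$$
The score bound follows from $\hat\rho_{im}-\tilde\rho_{im}=\langle\mathbf Z_i,\hat{\boldsymbol\xi}_m-\tilde{\boldsymbol\xi}_m\rangle$. ∎

*Sufficient conditions for C4.* As shown above, the first norm in C4 is at most $\|S_y-\hat C_y\|$. This is zero if $\hat C_y=S_y$. It is $O_p(n^{-1})$ if the sample covariance is centered at the sample mean or has divisor $n$. If instead $\mathrm E\|Y\|^4<\infty$, then (6) with $Y$ in place of $\mathbf X$ gives $\|S_y-C_y\|=O_p(n^{-1/2})$, which is also the content of Theorem 7 of Jang.[5] C1 and C2 then give $\|S_y-\hat C_y\|=O_p(r_n)$. The vector part is identical.

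### A.5 | Proof of Proposition 1

We use the classical Dini argument for Mercer's theorem,[14] phrased in terms of projections. First, $\mathrm E(\rho_m\rho_l)=\langle\mathcal K\boldsymbol\xi_m,\boldsymbol\xi_l\rangle=\lambda_m\delta_{ml}$. Scores with $\lambda_m=0$ vanish almost surely and are omitted. By Fubini's theorem, $\mathrm E\{Z(t)\rho_m\}=\lambda_m\xi_m(t)$ for almost every $t$. The left side is continuous, and we use it to define $\xi_m(t)$ everywhere.

It follows that $\sum_{m\le M}\rho_m\xi_m(t)=\Pi_MZ(t)$, where $\Pi_M$ is the mean-square projection onto the span of $\rho_1,\dots,\rho_M$. Let $\Pi_\infty$ be the projection onto the closed span of all scores. For $M\le\infty$, the function $R_M(t)=\mathrm E\{Z(t)-\Pi_MZ(t)\}^2$ is continuous, because projections are contractions. Moreover,
$$R_M\downarrow R_\infty,\qquad \int_DR_M=\sum_{m>M}\lambda_m\to0 .$$
So $R_\infty$ vanishes almost everywhere, and hence everywhere. By Dini's theorem, continuous functions that decrease to zero on a compact space do so uniformly. This proves the first assertion.

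Parseval's identity now gives the covariance series, and also $R_M(t)=\sum_{m>M}\lambda_m\xi_m(t)^2$. By the Cauchy-Schwarz inequality,
$$\sum_{m>M}\lambda_m|\xi_m(s)\xi_m(t)|\le\{R_M(s)R_M(t)\}^{1/2},$$
which tends to zero uniformly. ∎

## REFERENCES

1. Ramsay JO, Silverman BW. *Functional Data Analysis*. 2nd ed. New York, NY: Springer; 2005.
2. Yao F, Müller HG, Wang JL. Functional data analysis for sparse longitudinal data. *J Am Stat Assoc*. 2005;100:577-590.
3. Chiou JM, Chen YT, Yang YF. Multivariate functional principal component analysis: a normalization approach. *Stat Sin*. 2014;24:1571-1596.
4. Happ C, Greven S. Multivariate functional principal component analysis for data observed on different (dimensional) domains. *J Am Stat Assoc*. 2018;113:649-659.
5. Jang JH. Principal component analysis of hybrid functional and vector data. *Stat Med*. 2021. doi:10.1002/sim.9117.
6. Zemyan SM. *The Classical Theory of Integral Equations: A Concise Treatment*. Boston, MA: Birkhäuser; 2012.
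7. Golovkine S, Gunning E, Simpkin AJ, Bargary N. On the use of the Gram matrix for multivariate functional principal components analysis. arXiv:2306.12949; 2023.
8. Mahmoudiandehkordi S, Zhao Y, Maadooliat M. Smooth and sparse principal components for hybrid functional and vector data. arXiv:2612.20306; 2026.
9. Czolková A, Hron K, Greven S. Dimension reduction of multivariate densities in Bayes spaces. arXiv:2606.19011; 2026.
10. Feller W. *An Introduction to Probability Theory and Its Applications*. Vol 2. 2nd ed. New York, NY: Wiley; 1971.
11. Bosq D. *Linear Processes in Function Spaces*. New York, NY: Springer; 2000.
12. Davis C, Kahan WM. The rotation of eigenvectors by a perturbation. III. *SIAM J Numer Anal*. 1970;7:1-46.
13. Yu Y, Wang T, Samworth RJ. A useful variant of the Davis-Kahan theorem for statisticians. *Biometrika*. 2015;102:315-323.
14. Hsing T, Eubank R. *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators*. Chichester, UK: Wiley; 2015.
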